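# Optimal observation times for estimating the canonical function of a subordinator-driven Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

A stationary Ornstein–Uhlenbeck process, driven by an increasing Lévy process without drift, may be observed at $n$ times of our choice. We ask how these times should be chosen in order to estimate its canonical function in a weighted $L^1$-norm. The function is only assumed to lie below a given envelope, which is bounded by a multiple of $x^{-\alpha}$ for some $\alpha\in(0,1)$. Equidistant observations cannot give a minimax rate faster than $n^{-1/3}$, whatever the mesh. We show that the minimax risk over all designs, including sequential ones, is asymptotic to an explicit constant times $(\log n)/\sqrt n$. When the intensity parameter is known, deterministic designs attain this risk, and their gaps must be asymptotically uniform on a logarithmic scale between $n^{-1/2}$ and $1$. A two-stage design attains the same risk when the intensity parameter is only known to lie in a compact subinterval of $(0,\infty)$.

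*Keywords:* canonical function; exact minimax constant; irregular sampling; Lévy process; self-decomposability; sequential design

## 1. Introduction

Let $Z$ be an increasing Lévy process with no drift and with Lévy measure $\rho$, and let $\lambda>0$. If $\int_2^\infty\log x\,\rho(dx)<\infty$, the equation
$$dX(t)=-\lambda X(t)\,dt+dZ(\lambda t)\tag{1.1}$$
has a stationary solution, the *Ornstein–Uhlenbeck* (OU) *process* driven by $Z$. Its marginal law is self-decomposable, with cumulant function
$$g(u)=\log Ee^{iuX(0)}=\int_0^\infty(e^{iux}-1)\frac{k(x)}x\,dx,\qquad k(x)=\rho(x,\infty);\tag{1.2}$$
see Sato (1999, Section 17). The decreasing function $k$ is the *canonical function*.

Jongbloed, van der Meulen and van der Vaart (2005) estimate $k$ assuming only that it belongs to the class $K_R$ of canonical functions below an envelope $k_R$. Their loss is
$$\|\hat k-k\|_\mu=\int_0^\infty|\hat k-k|\,d\mu,\qquad\mu(dx)=\frac{1\wedge x}{x}\,dx.$$
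They prove consistency for observations on a fixed grid, for observations on a shrinking grid, and for independent observations. We ask which observation scheme is best: if $n$ observations can be afforded, when should they be taken?

There is a conflict between seeing many jumps and seeing them well. A gap of length $\Delta$ contains a macroscopic jump with probability of order $\Delta$. The time of that jump within the gap is unknown, so its size is blurred by a factor between $e^{-\lambda\Delta}$ and $1$. No choice of a single $\Delta$ gives a rate better than $n^{-1/3}$.

We show that gaps of many different orders of magnitude resolve this conflict almost completely. Suppose that $k_R(x)\le c_0x^{-\alpha}$ with $0<\alpha<1$. Then
$$\inf_{\text{designs}}\ \inf_{\hat k}\ \sup_{k\in K_R}E_k\|\hat k-k\|_\mu\ \sim\ \frac{\log n}{\sqrt{2\pi^3n}}\ \sup_{k\in K_R}\int_0^\infty\sqrt{x|k'(x)|}\,\mu(dx).\tag{1.3}$$
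For the envelope $R/(4\sqrt x)$ suggested by Jongbloed *et al.* (2005), the right-hand side is $\frac43\sqrt{R/\pi^3}\,(\log n)/\sqrt n$. No smoothness of $k$ is assumed, and $Z$ may have infinite activity and infinite mean. The factor $\log n$ cannot be removed by choosing each observation time in the light of the earlier observations.

Rates for this model were obtained by Ilhe *et al.* (2015) and Kurisu (2019). Both consider equidistant observations and a compound Poisson process $Z$ with a smooth jump distribution. Their rates are polynomial and deteriorate as the jump intensity $k(0+)$ increases. Trabs (2014) estimates a canonical function from option prices. Kappus (2015) treats a directly observed Lévy process at irregular times that are given in advance. The choice of observation times has been studied for parametric OU models, for instance by Srivastava and Li (2013) and Baran *et al.* (2017). We know of no earlier treatment of the nonparametric design problem.

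Several ideas used below come from elsewhere. On a logarithmic scale the blur is uniform, which links the problem to uniform deconvolution; see Groeneboom and Jongbloed (2025). That several blur widths can do better than one is known from multichannel deconvolution (De Canditiis and Pensky 2006; Pensky and Sapatinas 2011). In our problem the widths range over many scales, and a narrow blur has to be paid for with a small number of jumps. A normal limit at a nearly parametric rate for a monotone function also occurs in Wicksell's problem (Groeneboom and Jongbloed 1995). Our use of empirical characteristic functions follows Jongbloed *et al.* (2005) and Neumann and Reiß (2009).

Section 2 fixes the notation and states (1.3) precisely (Theorem 2.1). Section 3 proves the lower bound. It rests on a logarithmic perturbation of $k$ about which all relevant gap lengths carry the same information. In Section 4 we define a design and an estimator. In Section 5 we bound the risk of the estimator and prove its asymptotic normality at almost every point. Section 6 evaluates the constant, determines the limiting form of the optimal deterministic designs, and treats equidistant observations. An unknown $\lambda$ is considered in Section 7. A variance calculation is deferred to the Appendix.

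## 2. Preliminaries

### 2.1. Canonical functions

Let $K$ be the set of non-negative, decreasing, right-continuous functions $k$ on $(0,\infty)$ with $\|k\|_\mu<\infty$. Fix $k_R\in K$ and put $K_R=\{k\in K:k\le k_R\}$. Throughout the paper we assume that
$$k_R\ne0,\qquad k_R(x)\le c_0x^{-\alpha}\quad(x>0),\tag{2.1}$$
for known constants $c_0>0$ and $\alpha\in(0,1)$. The gamma, inverse Gaussian and positive stable laws all have canonical functions of this kind.

Write $\varepsilon_n=(\log n)/\sqrt n$. The letter $C$ denotes constants that may depend on the envelope and on auxiliary objects that have been fixed, but not on $n$ or on $k\in K_R$. By the Cauchy–Schwarz inequality,
$$\int_a^{2a}|f|\,d\mu\le2(1\wedge a)\Big(\int_a^{2a}f(x)^2\,\frac{dx}x\Big)^{1/2},\qquad a>0.\tag{2.2}$$

Every $k\in K$ is differentiable almost everywhere. Define
$$\Lambda(k)=\int_0^\infty\sqrt{x|k'(x)|}\,\mu(dx),\qquad\Lambda_R=\sup_{k\in K_R}\Lambda(k).$$
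Clearly $\Lambda_R>0$. Since $\int_a^{2a}|k'|\le c_0a^{-\alpha}$ on $K_R$, summing (2.2) over dyadic $a$ gives $\Lambda_R<\infty$. For $c,\eta\ge0$ we have
$$\Lambda(k_1+k_2)\le\Lambda(k_1)+\Lambda(k_2),\qquad\Lambda(ck)=\sqrt c\,\Lambda(k),\qquad\Lambda(k)\le e^{\eta}\Lambda\big(k(e^\eta\,\cdot)\big).\tag{2.3}$$

### 2.2. Designs and innovations

A *design* consists of times $0=t_1<\dots<t_n$. Each gap $\Delta_i=t_i-t_{i-1}$ is a measurable function of $X(t_1),\dots,X(t_{i-1})$ and of an independent randomization. Put $\Delta_1=\infty$. The *innovations* are
$$W_1=X(0),\qquad W_i=X(t_i)-e^{-\lambda\Delta_i}X(t_{i-1})\quad(i\ge2).$$

Extend $Z$ to negative times. Then $W_i$ is the sum of the jumps in the $i$th gap, each discounted to time $t_i$. Given the past, the discounted jump sizes form a Poisson process with intensity $\kappa_{\lambda\Delta_i}$, where
$$\kappa_\tau(dw)=\frac{k(w)-k(we^\tau)}w\,dw,\qquad0<\tau\le\infty.\tag{2.4}$$
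Indeed, $\kappa_\tau$ is the image of $ds\,\rho(dx)$ on $(0,\tau)\times(0,\infty)$ under $(s,x)\mapsto e^{-s}x$; compare Jongbloed *et al.* (2005, Proposition 3.3). The corresponding characteristic function is $\psi_\tau=e^{g_\tau}$, where
$$g_\tau(u)=\int(e^{iuw}-1)\,\kappa_\tau(dw)=g(u)-g(ue^{-\tau}).\tag{2.5}$$

We have $\kappa_\tau(a,\infty)=\int_a^{ae^\tau}k(w)\,dw/w$. Hence, for $k\in K_R$ and with $B=2c_0/(1-\alpha)$,
$$\kappa_\tau(a,\infty)\le c_0\tau a^{-\alpha},\qquad|g_\tau(u)|\le\int(2\wedge|u|w)\,\kappa_\tau(dw)\le B\tau|u|^\alpha.\tag{2.6}$$
Also $|g(u)|\le C|u|^\alpha$, by (1.2).

Until Section 7, $\lambda$ is known. The main result is the following.

**Theorem 2.1.** *Assume* (2.1). *Then*
$$\lim_{n\to\infty}\frac{\sqrt n}{\log n}\ \inf\ \sup_{k\in K_R}E_k\|\hat k_n-k\|_\mu=\frac{\Lambda_R}{\sqrt{2\pi^3}},$$
*where the infimum is over all designs with $n$ observations and all estimators based on them. The limit is attained by a sequence of deterministic designs.*

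The proof occupies Sections 3–5.

## 3. A lower bound for all designs

For a given design define $s_i$ by $\lambda\Delta_i=n^{-s_i}$, $2\le i\le n$. Let $\beta\ge0$ be a continuous function on $\mathbb R$ with support in $[b_0,b_1]\subset(0,\frac12)$, and suppose that $\bar\beta=\int\beta>0$.

**Theorem 3.1.** *Assume* (2.1). *Suppose that for all large $n$ the design satisfies $n^{-1}\sum_{i=2}^n\beta(s_i)^2\le1$, whatever the observations. Then, for any estimators,*
$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\sup_{k\in K_R}E_k\|\hat k_n-k\|_\mu\ge2\bar\beta\,\frac{\Lambda_R}{\sqrt{2\pi^3}}.$$
*The same holds along any subsequence.*

If $\beta\le1$, every design satisfies the hypothesis. Letting $\bar\beta\uparrow\frac12$ gives the lower bound in Theorem 2.1.

We work on a logarithmic scale and write $H(y)=k(e^y)$. The image of $\kappa_\tau$ under the logarithm has density $H(y)-H(y+\tau)$. In this section we denote that image by $\kappa_\tau$ as well. Put $L=\log n$ and
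$$h(y)=\int_{|y|}^\infty\beta\Big(-\frac{\log z}L\Big)\frac{dz}z .$$
This function equals $\bar\beta L$ for $|y|\le n^{-b_1}$ and vanishes for $|y|\ge n^{-b_0}$. Moreover,
$$\|h'\|_\infty\le Cn^{b_1},\qquad\|h'\|_2^2\le Cn^{b_1},\qquad\|h\|_2\to0.\tag{3.1}$$

**Lemma 3.2.** *As $n\to\infty$, uniformly in $0<\tau<\infty$,*
$$\tau^{-1}\|h-h(\cdot+\tau)\|_2^2=\pi^2\beta\Big(-\frac{\log\tau}L\Big)^2+o(1).$$

**Proof.** Let $s=-(\log\tau)/L$. The left-hand side is the integral over $z\in\mathbb R$ of the square of
$$h(\tau z)-h(\tau z+\tau)=\int_{\log|z|}^{\log|z+1|}\beta(s-v/L)\,dv .$$
Let $\omega_\beta$ be the modulus of continuity of $\beta$, which is bounded. The last integral differs from $\beta(s)\log|1+1/z|$ by at most
$$\big|\log|1+1/z|\big|\ \omega_\beta\Big(\frac{|\log|z||+|\log|z+1||}L\Big).$$
This bound does not involve $\tau$, and it tends to zero in $L^2(dz)$ by dominated convergence. Finally, $\log|1+1/z|$ is $\pi$ times the Hilbert transform of $\mathbf 1_{[-1,0]}$, so its squared $L^2$-norm is $\pi^2$. □

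We also use the integrated form of the local asymptotic minimax bound. It is the step from which the usual form is derived; see Hájek (1972) and Ibragimov and Has'minskii (1981, Section II.12).

**Lemma 3.3.** *Let $\ell(z)=|z|\wedge c$. Suppose that under $P_{n,0}$ we have $\Gamma_n\xrightarrow{d}N(0,I)$ with $I>0$, and that for each $\theta\in\mathbb R$,*
$$\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta\Gamma_n-\tfrac12\theta^2I+o_P(1).$$
*Then, for any statistics $\hat\theta_n$,*
$$\liminf_{n\to\infty}\frac1{2T}\int_{-T}^TE_{n,\theta}\,\ell(\hat\theta_n-\theta)\,d\theta\ge\mathcal B_T,$$
*where $\mathcal B_T$ is the Bayes risk for the uniform prior on $[-T,T]$ in the model $N(\theta,1/I)$. As $T\to\infty$, $\mathcal B_T\to E\,\ell(N(0,1/I))$.*

**Proof of Theorem 3.1.** *Step 1: a prior.* Call $k_0\in K$ *interior* if it is smooth and $(1+\eta)k_0\le k_R$ for some $\eta>0$. Let $k\in K_R$ and let $\omega$ be a smooth probability density supported in $(0,1)$. The function
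$$y\mapsto(1+\eta)^{-1}\int H(y+\eta z)\,\omega(z)\,dz$$
corresponds to an interior element. As $\eta\downarrow0$, its derivative tends to $H'(y)$ wherever the latter exists. By Fatou's lemma, $\Lambda_R$ is therefore the supremum of $\Lambda$ over interior elements.

Fix an interior $k_0$, and put $H_0(y)=k_0(e^y)$ and $r=-H_0'$. Let $A$ and $A'$ be compact subsets of $\{r>0\}$, with $A$ in the interior of $A'$. Let $\mathcal C_l$ run through the cells $[l/\sqrt n,(l+1)/\sqrt n)$ contained in $A'$. The prior $\Pi_n$ is the law of
$$H(y)=H_0(y)-L^{-1}\sum_l\xi_l\,|\mathcal C_l\cap(y,\infty)|,$$
where the $\xi_l$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

The slope of $H_0$ is changed only on $A'$, and by at most $1/L$. The values are changed by $O(1/L)$, and only on $(-\infty,\max A']$, where $H_0$ is bounded away from zero. So $\Pi_n$ is carried by $K_R$ for large $n$.

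*Step 2: approximate invariance of the prior.* Fix $y_0\in A$. Let $\tilde h$ be the linear interpolation of $h(\cdot-y_0)$ at the points $l/\sqrt n$. For large $n$ it is supported by the cells $\mathcal C_l$, and $\tilde h(y_0)=\bar\beta L$.

The interpolation error $f$ satisfies $\|f'\|_2\le\|h'\|_2$ and $\|f\|_2\le n^{-1/2}\|h'\|_2$. Therefore
$$\tau^{-1}\|f-f(\cdot+\tau)\|_2^2\le2\|f\|_2\|f'\|_2\le Cn^{b_1-1/2}\to0 .$$
Hence Lemma 3.2 holds for $\tilde h$, and so does (3.1).

Adding $\theta\tilde h/\sqrt n$ to $H$ shifts the vector $(\xi_l)$ by a vector of squared length
$$\theta^2L^2n^{-1/2}\|\tilde h'\|_2^2\le C\theta^2L^2n^{b_1-1/2}.$$
The square root of the density of $\xi_l$ has a square-integrable derivative. The squared Hellinger distance between $\Pi_n$ and its shift is thus bounded by a multiple of this quantity. So their total variation distance tends to zero, uniformly in $|\theta|\le T$. The shifted functions still correspond to elements of $K$, because $\|\tilde h'\|_\infty/\sqrt n\to0$.

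*Step 3: local asymptotic normality.* Take any $H_n$ in the support of $\Pi_n$ and consider the model $H_n+\theta\tilde h/\sqrt n$. Fix $I>\pi^2/r(y_0)$ and choose $r_*$ with $\pi^2/I<r_*<r(y_0)$. There is an $\eta>0$ such that $-H_n'\ge r_*$ almost everywhere on $[y_0-2\eta,y_0+2\eta]$ for large $n$. If $\tilde h(y)\ne\tilde h(y+\tau)$, then $y$ or $y+\tau$ is within $\eta$ of $y_0$, and so
$$H_n(y)-H_n(y+\tau)\ge r_*(\tau\wedge\eta).\tag{3.2}$$

Let $\kappa_\tau$ refer to $H_n$. Under $\theta$ this intensity is multiplied by $1+\theta q_\tau$, where
$$q_\tau(y)=\frac1{\sqrt n}\,\frac{\tilde h(y)-\tilde h(y+\tau)}{H_n(y)-H_n(y+\tau)}$$
and $0/0=0$. By (3.1) and (3.2), $\sup_{\tau,y}|q_\tau(y)|\to0$. Using Lemma 3.2 for $\tau\le\eta$, and $\|\tilde h\|_2\to0$ for $\eta<\tau\le\infty$, we get
$$n\int q_\tau^2\,d\kappa_\tau\le\frac{\pi^2}{r_*}\,\beta\Big(-\frac{\log\tau}L\Big)^2+o(1)$$
uniformly in $\tau$, with $\beta(-\infty)=0$. Write $q^{(i)}$ and $\kappa^{(i)}$ for these objects at $\tau=\lambda\Delta_i$. By the hypothesis on the design,
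$$I_n:=\sum_{i=1}^n\int(q^{(i)})^2\,d\kappa^{(i)}\le I$$
for large $n$, whatever the observations.

We now give the statistician more data. First, reveal the Poisson processes $\Xi_i$ of the logarithms of the discounted jumps. Second, reveal a variable $Y$ which, given everything else, is $N(\theta\sqrt{I-I_n},1)$. The log likelihood ratio becomes
$$\sum_i\Big(\int\log(1+\theta q^{(i)})\,d\Xi_i-\theta\int q^{(i)}\,d\kappa^{(i)}\Big)+\theta\sqrt{I-I_n}\,Y-\tfrac12\theta^2(I-I_n).$$
Under $\theta=0$, the difference $\sum_i\int(q^{(i)})^2\,d\Xi_i-I_n$ is a sum of martingale differences with second moment at most $I\sup q_\tau^2\to0$. So the log likelihood ratio equals $\theta\Gamma_n-\theta^2I/2+o_P(1)$, where
$$\Gamma_n=\sum_i\int q^{(i)}\,d(\Xi_i-\kappa^{(i)})+\sqrt{I-I_n}\,Y .$$
Successive conditioning gives, for real $t$,
$$E_0\exp\Big(t\Gamma_n-\sum_i\int(e^{tq^{(i)}}-1-tq^{(i)})\,d\kappa^{(i)}-\tfrac12t^2(I-I_n)\Big)=1.$$
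The subtracted terms add up to $t^2I/2+o(1)$, uniformly in the data. Hence $E_0e^{t\Gamma_n}\to e^{t^2I/2}$ and $\Gamma_n\xrightarrow{d}N(0,I)$.

*Step 4: conclusion.* Let $\ell(z)=|z|\wedge c$. By Step 2,
$$\int E_H\frac{|\hat k_n(e^{y_0})-H(y_0)|}{\bar\beta\varepsilon_n}\,\Pi_n(dH)\ \ge\ \inf_H\frac1{2T}\int_{-T}^TE_{H+\theta\tilde h/\sqrt n}\ \ell\Big(\frac{\hat k_n(e^{y_0})-H(y_0)}{\bar\beta\varepsilon_n}-\theta\Big)d\theta-o(1),$$
where the infimum is over the support of $\Pi_n$. Apply Step 3 and Lemma 3.3 to a sequence of near-minimizers $H_n$. Then let $T\to\infty$, $c\to\infty$ and $I\downarrow\pi^2/r(y_0)$. The lower limit of the left-hand side is at least
$$\sqrt{\frac2\pi}\,\frac{\sqrt{r(y_0)}}\pi=\frac{2\sqrt{r(y_0)}}{\sqrt{2\pi^3}}.$$
Integrate over $y_0\in A$ with respect to $(1\wedge e^{y_0})\,dy_0$ and use Fatou's lemma. The maximal risk is at least the Bayes risk, so taking the supremum over $A$ and $k_0$ completes the proof. □

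## 4. Definition of a multiscale cumulant estimator

We write a smoothed version of $k$ as a telescoping sum over scales. Each term will be estimated from the gaps whose blur has the same scale.

### 4.1. An inversion formula

**Lemma 4.1.** *For every $\eta>0$ there exist a number $p>1$, some integer power of which equals $2$, and real Schwartz functions $\gamma$ and $\varphi$, such that*
$$\int\gamma=1,\qquad\varphi(z)-\varphi(z-1)=p\gamma(pz)-\gamma(z),\qquad c_\varphi:=\frac{\|\varphi\|_2}{\log p}\le\frac{1+\eta}\pi .$$

**Proof.** The function $S(u)=|1-e^{iu}|^2/u^2$ has integral $\pi$ over $(0,\infty)$. Choose a smooth $S_1$ with $0\le S_1\le S$, with compact support in $(0,\infty)\setminus2\pi\mathbb Z$, and with integral $P$ close to $\pi$. Put $\chi(u)=P^{-1}\int_{|u|}^\infty S_1$.

For $p$ close to $1$, the function $\chi(u/p)-\chi(u)$ vanishes outside a fixed compact set disjoint from $2\pi\mathbb Z$. We may therefore define real Schwartz functions by
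$$\int e^{iuz}\gamma(z)\,dz=\chi(u),\qquad\int e^{iuz}\varphi(z)\,dz=\frac{\chi(u/p)-\chi(u)}{1-e^{iu}} .$$
They satisfy the two identities. As $p\downarrow1$, $(\chi(u/p)-\chi(u))/\log p$ tends uniformly to $|u|S_1(|u|)/P$. By Plancherel's theorem,
$$c_\varphi^2\to\frac1{\pi P^2}\int_0^\infty\frac{S_1^2}S\le\frac1{\pi P}.\qquad\square$$

Fix such $p,\gamma,\varphi$. Fix also a smooth function $\zeta$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. For $j\ge0$ put
$$\tau_j=p^{-j},\qquad\gamma_j(z)=\tau_j^{-1}\gamma(z/\tau_j),\qquad\varphi_j(z)=\tau_j^{-1}\varphi(z/\tau_j).$$
Then $\varphi_j(z)-\varphi_j(z-\tau_j)=\gamma_{j+1}(z)-\gamma_j(z)$. Let $\delta=(1-\alpha)/3$ and $U_j=\tau_j^{-1-\delta}$, so that
$$U_j^\alpha\le\tau_j^{2\delta-1}.\tag{4.1}$$

For $b\in C_c^\infty(\mathbb R)$ define the Schwartz function $\mathcal Fb$ by
$$b(\log w)\mathbf 1_{\{w>0\}}=\int e^{ivw}\,\mathcal Fb(v)\,dv .$$
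Put $f_j(w)=(\zeta\varphi_j)(\log w)\mathbf 1_{\{w>0\}}$ and $F_j=\mathcal F(\zeta\varphi_j)$. The function $f_j$ is supported in $(1/e,e)$, and $\|f_j^{(l)}\|_1\le C_l\tau_j^{-l}$ for every $l\ge0$. Hence $|F_j(v)|\le C_l(1+\tau_j|v|)^{-l}$. For all $l,l'\ge0$ we have
$$\|f_j^{(l)}\|_2^2\le C_l\tau_j^{-1-2l},\qquad\|F_j\|_1\le C\tau_j^{-1},\qquad\int_{|v|>U_j}|v|^l|F_j(v)|\,dv\le C_{l,l'}\tau_j^{l'}.\tag{4.2}$$

**Lemma 4.2.** *There are functions $G_J$, not depending on $k$, with $\sup_J\int(1+|v|)|G_J(v)|\,dv<\infty$, such that for $k\in K_R$ and $x>0$,*
$$k^{[J]}(x):=\int\zeta(z)\gamma_J(z)k(xe^z)\,dz=\sum_{j<J}\int_{|v|\le U_j}g_{\tau_j}(v/x)F_j(v)\,dv+\int g(v/x)G_J(v)\,dv .$$

**Proof.** Since $\int\mathcal Fb=0$, Fubini's theorem gives, for $0<\tau\le\infty$,
$$\int g_\tau(v/x)\,\mathcal Fb(v)\,dv=\int b(\log(w/x))\,\kappa_\tau(dw)=\int\big(b(z)-b(z-\tau)\big)k(xe^z)\,dz .\tag{4.3}$$
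For $b=\zeta\varphi_j$ and $\tau=\tau_j$, the bracket equals $\zeta(\gamma_{j+1}-\gamma_j)+\varrho_j$, where
$$\varrho_j(z)=\big(\zeta(z)-\zeta(z-\tau_j)\big)\varphi_j(z-\tau_j).$$
Sum over $j<J$, and apply (4.3) with $\tau=\infty$ to $b=\zeta\gamma_0-\sum_{j<J}\varrho_j$. Use (2.5) to rewrite the contribution of $F_j^>=F_j\mathbf 1_{\{|v|>U_j\}}$ in terms of $g$. This yields the formula, with
$$G_J(v)=\mathcal F\Big(\zeta\gamma_0-\sum_{j<J}\varrho_j\Big)(v)+\sum_{j<J}\big(F_j^>(v)-e^{\tau_j}F_j^>(ve^{\tau_j})\big).$$

The function $\varrho_j$ is supported in $[-1,2]$, and for large $j$ it vanishes in a fixed neighbourhood of $0$. As $\varphi$ is a Schwartz function, $\varrho_j$ and each of its derivatives are $O(\tau_j)$ uniformly. Together with (4.2), this gives the bound on $G_J$. □

### 4.2. The design and the estimator

Let $n$ be large, and let $J$ be the largest integer with $\tau_J\ge\sqrt{(\log n)/n}$. Put
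$$J'=\lfloor(\log n)^{5/4}\rfloor,\qquad m'=\lfloor n/(\log n)^{3/2}\rfloor .$$
For each $j$ with $J\le j\le J'$, the design has $m'$ gaps of length $\tau_j/\lambda$. This uses $o(n)$ observations. The remaining gaps are shared equally among the lengths $\tau_j/\lambda$ with $0\le j<J$, giving $m$ of each; the fewer than $J$ left over are not used. The order of the gaps is immaterial. We have $m\ge m'$ and
$$J\sim\frac{\log n}{2\log p},\qquad m\sim\frac nJ,\qquad\tau_J+\frac1{m\tau_J}+\frac1{\sqrt{m'}}=o(\varepsilon_n).\tag{4.4}$$

For $\sigma\in\{\tau_0,\dots,\tau_{J'}\}$, let $\hat\psi_\sigma$ be the empirical characteristic function of the innovations with $\lambda\Delta_i=\sigma$. Let $\operatorname{Log}:\mathbb C\to\mathbb C$ be a smooth, compactly supported function that equals the principal logarithm on $\{|z-1|\le\frac12\}$. Put $\hat g_\sigma=\operatorname{Log}\hat\psi_\sigma$.

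If $B\sigma|u|^\alpha\le\frac14$, then $|\psi_\sigma(u)-1|\le|g_\sigma(u)|\le\frac14$. In that case Taylor's theorem and (2.6) give
$$\Big|\hat g_\sigma(u)-g_\sigma(u)-\Big(\frac{\hat\psi_\sigma(u)}{\psi_\sigma(u)}-1\Big)\Big|\le C|\hat\psi_\sigma(u)-\psi_\sigma(u)|^2,\qquad E|\hat\psi_\sigma(u)-\psi_\sigma(u)|^2\le\frac{2B\sigma|u|^\alpha}{m'} .\tag{4.5}$$

We first define a preliminary estimator of $g$. Given $u$, let $\sigma$ be the largest of $\tau_0,\dots,\tau_{J'}$ with $B\sigma|u|^\alpha\le\frac14$, and put
$$\tilde g(u)=\sum_{l\ge0}\hat g_\sigma(ue^{-l\sigma}).$$
The series converges, because $|\hat g_\sigma(u)|\le C|u|\max_i|W_i|$. If there is no such $\sigma$, put $\tilde g(u)=0$.

**Lemma 4.3.** *With $\alpha'=(1+\alpha)/2$, we have for all $u$ and $k\in K_R$*
$$E|\tilde g(u)-g(u)|\le\frac C{\sqrt{m'}}\big(|u|^{\alpha/2}+|u|^{\alpha'}\big).$$

**Proof.** If $\sigma$ exists, then $1/\sigma\le C(1+|u|^\alpha)$, and $g(u)=\sum_lg_\sigma(ue^{-l\sigma})$ by (2.5). Since $\operatorname{Log}$ is Lipschitz, (4.5) bounds the expected error by
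$$C\sum_{l\ge0}\Big(\frac{\sigma|u|^\alpha e^{-l\sigma\alpha}}{m'}\Big)^{1/2}\le C\Big(\frac{|u|^\alpha}{\sigma m'}\Big)^{1/2},$$
which suffices. Otherwise $|u|^\alpha>1/(4B\tau_{J'})$, and this bound grows faster than any power of $n$. Then $|g(u)|\le C|u|^\alpha\le C|u|^{\alpha'}/\sqrt n$. □

When $x$ is small, the frequencies $v/x$ in Lemma 4.2 can be too high for (4.5) to apply with $\sigma=\tau_j$. We then use shorter gaps. Let $N=N_j(x)$ be the smallest of $1,2,4,\dots$ with $N\ge4B\tau_j^\delta x^{-\alpha}$, and let $\sigma=\sigma_j(x)=\tau_j/N$. By (4.1) and (2.5),
$$B\sigma(U_j/x)^\alpha\le\tau_j^\delta/4,\qquad g_{\tau_j}(u)=\sum_{l=0}^{N-1}g_\sigma(ue^{-l\sigma}).\tag{4.6}$$

Put $x_n=n^{-1/(1-\alpha)}$. For large $n$, all $\sigma_j(x)$ with $j<J$ and $x\ge x_n$ belong to $\{\tau_0,\dots,\tau_{J'}\}$. Define the *multiscale cumulant estimator* by $\hat k_n(x)=0$ for $x<x_n$ and, for $x\ge x_n$, by
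$$\hat k_n(x)=\Re\Bigg[\sum_{j<J}\sum_{l=0}^{N_j(x)-1}\int_{|v|\le U_j}\hat g_{\sigma_j(x)}\Big(\frac{ve^{-l\sigma_j(x)}}x\Big)F_j(v)\,dv+\int\tilde g(v/x)G_J(v)\,dv\Bigg].\tag{4.7}$$

**Remark 4.1.** The function $\hat k_n$ need not be decreasing. Truncate it to $[0,k_R(x)]$ and take its decreasing rearrangement with respect to $\mu$. Rearrangement preserves order and does not increase $L^1$-distances. The result therefore lies in $K_R$ and has no larger loss.

## 5. Risk and asymptotic normality

**Theorem 5.1.** *Under* (2.1), *the estimator* (4.7) *satisfies*
$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{k\in K_R}E_k\|\hat k_n-k\|_\mu\le\frac{c_\varphi\Lambda_R}{\sqrt{2\pi}} .$$

By Lemma 4.1 we can take $c_\varphi\le(1+\eta)/\pi$ for any $\eta>0$. A diagonal argument, together with Theorem 3.1, then proves Theorem 2.1.

To describe the linear part of the estimator, let $W$ have characteristic function $\psi_\sigma$ and put
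$$Y_{j,\sigma}(x)=\int_{|v|\le U_j}\Big(\frac{e^{ivW/x}}{\psi_\sigma(v/x)}-1\Big)F_j(v)\,dv,\qquad V_{j,\sigma}(x)=\int f_j(w/x)^2\,\kappa_\sigma(dw).$$
The variable $Y_{j,\sigma}(x)$ is real and centred. The next lemma says that its variance is close to $V_{j,\sigma}(x)$, which is the variance one would obtain if the discounted jumps were observed separately. Write
$$\vartheta_{j,\sigma}(x)=\big|(EY_{j,\sigma}(x)^2)^{1/2}-V_{j,\sigma}(x)^{1/2}\big| .$$

**Lemma 5.2.** *Let $k\in K_R$, $0<\sigma\le\tau_j$ and $B\sigma(U_j/a)^\alpha\le\tau_j^\delta/4$. Then $|Y_{j,\sigma}(x)|\le C/\tau_j$ for $x\ge a$, and*
$$\int_a^\infty V_{j,\sigma}(x)\frac{dx}x\le C\frac\sigma{\tau_j}a^{-\alpha},\qquad\int_a^\infty\vartheta_{j,\sigma}(x)^2\frac{dx}x\le C\frac\sigma{\tau_j}\tau_j^\delta a^{-\alpha}.$$
*The constant does not depend on $j$, $\sigma$ or $a$.*

The Appendix contains the proof.

**Proof of Theorem 5.1.** All bounds below are uniform in $k\in K_R$.

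*Step 1: bias.* The interval $(0,x_n)$ contributes at most $C/n$ to the loss. For fixed $z$, the difference $k(xe^z)-k(x)$ has constant sign, so
$$\|k(e^z\,\cdot)-k\|_\mu=\big|\,\|k(e^z\,\cdot)\|_\mu-\|k\|_\mu\big|\le(e^{|z|}-1)\|k\|_\mu .$$
Also $|1-\int\zeta\gamma_J|\le C\tau_J$. Hence $\|k^{[J]}-k\|_\mu\le C\tau_J=o(\varepsilon_n)$.

*Step 2: linearization.* For $x\ge x_n$, Lemma 4.2, (4.5) and (4.6) give
$$\hat k_n(x)-k^{[J]}(x)=\sum_{j<J}S_j(x)+Q(x).$$
Here $S_j(x)$ is the average of $\sum_{l<N}Y_{j,\sigma}(xe^{l\sigma})$ over the innovations with $\lambda\Delta_i=\sigma$, where $N=N_j(x)$ and $\sigma=\sigma_j(x)$. The term $Q(x)$ consists of the Taylor remainders and the error due to $\tilde g$.

Since $N\sigma=\tau_j$, it follows from (4.2) and (4.5) that the remainders have expected modulus at most $Cx^{-\alpha}\sum_{j<J}U_j^\alpha/m'$. By (4.1), $\sum_{j<J}U_j^\alpha\le Cn^{1/2-\delta}\le C\sqrt{m'}$. With Lemmas 4.2 and 4.3 we obtain
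$$E|Q(x)|\le\frac C{\sqrt{m'}}\big(x^{-\alpha/2}+x^{-\alpha'}\big).\tag{5.1}$$
The $\mu$-integral of this bound is $o(\varepsilon_n)$.

*Step 3: the terms with $N_j(x)>1$.* Fix $j$ and put $a_N=(4B\tau_j^\delta/N)^{1/\alpha}$. For $N\ge2$, the set where $N_j(x)=N$ is $[a_N,2^{1/\alpha}a_N)$. Lemma 5.2 applies with $a=a_N$ and $\sigma=\tau_j/N$.

By Minkowski's inequality, the standard deviation of $\sum_{l<N}Y_{j,\sigma}(xe^{l\sigma})$ has $L^2(dx/x)$-norm on this set at most
$$CN\big(a_N^{-\alpha}/N\big)^{1/2}\le C\tau_j^{\delta/2}a_N^{-\alpha}.$$
By (2.2), the $\mu$-integral of $E|S_j(x)|$ over the set is at most $C\tau_j^{\delta/2}a_N^{1-\alpha}/\sqrt{m'}$. The sum over $N=2,4,\dots$ and over $j$ is at most $C/\sqrt{m'}=o(\varepsilon_n)$.

*Step 4: the variance of the main term.* It remains to consider
$$M(x)=\sum_{j<J,\ N_j(x)=1}S_j(x).$$
Its terms are independent. Abbreviate $V_j=V_{j,\tau_j}$ and $\vartheta_j=\vartheta_{j,\tau_j}$. The standard deviation $s(x)$ of $M(x)$ satisfies
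$$s(x)\le s_0(x)+\frac1{\sqrt m}\sum_{j:\,N_j(x)=1}\vartheta_j(x),\qquad s_0(x)^2=\frac1m\sum_{j<J}V_j(x).$$
The set where $N_j(x)=1$ is $[a_1,\infty)$. Applying Lemma 5.2 and (2.2) on the intervals $[2^ia_1,2^{i+1}a_1]$, $i\ge0$, gives
$$\sum_{j\ge0}\int_{\{N_j=1\}}\vartheta_j\,d\mu\le C\sum_{j\ge0}\tau_j^{\delta/2}<\infty.\tag{5.2}$$
So we may replace $s$ by $s_0$ at a cost of $o(\varepsilon_n)$.

By (2.4),
$$V_j(x)=\int(\zeta\varphi_j)(z)^2\big(k(xe^z)-k(xe^{z+\tau_j})\big)\,dz .\tag{5.3}$$
Define
$$\omega_n=\frac1{J\|\varphi\|_2^2}\sum_{j<J}(\zeta\varphi_j)^2*\mathbf 1_{[0,\tau_j]},\qquad\bar k(x)=\int k(xe^z)\,\omega_n(z)\,dz .$$
Differentiating $\bar k$ and using (5.3) and (4.4), we find
$$s_0(x)^2=\frac{J\|\varphi\|_2^2}m\,x|\bar k'(x)|,\qquad\frac{J\|\varphi\|_2^2}m\sim\Big(\frac{c_\varphi\varepsilon_n}2\Big)^2 .$$

The function $\omega_n$ is non-negative, is supported in $[-1,2]$, and has integral at most $1$. For fixed $\eta\in(0,1)$, its integral $w_n$ over $[-1,-\eta]$ tends to zero. Write $\bar k=\bar k_1+\bar k_2$, where $\bar k_1$ comes from $z>-\eta$ and $\bar k_2$ from $z\le-\eta$. Then $\bar k_1(e^\eta x)\le k_R(x)$ and $\bar k_2(ex)\le w_nk_R(x)$. By (2.3), $\Lambda(\bar k)\le(e^\eta+e\sqrt{w_n})\Lambda_R$. As $\eta$ is arbitrary,
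$$\int s_0\,d\mu\le(1+o(1))\,\tfrac12c_\varphi\Lambda_R\,\varepsilon_n .\tag{5.4}$$
Since $\bar k(x)\le Cx^{-\alpha}$, (2.2) also gives $\int_a^\infty s_0\,d\mu\le C\varepsilon_na^{-\alpha/2}$.

*Step 5: normal approximation.* We use the mean central limit theorem (Goldstein 2010). If independent centred variables $\xi_i$ have total variance $s^2>0$, the Wasserstein distance between the law of their sum and $N(0,s^2)$ is at most $C\sum_iE|\xi_i|^3/s^2$.

The variable $M(x)$ is such a sum, with summands bounded by $C/(m\tau_J)$. Hence
$$E|M(x)|\le\sqrt{2/\pi}\,s(x)+\frac C{m\tau_J}.$$
Use this on $[x_n,a]$, whose $\mu$-measure is bounded, and use $E|M(x)|\le s(x)$ on $(a,\infty)$. By (4.4) and Step 4,
$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{k\in K_R}\int_{x_n}^\infty E|M|\,d\mu\le\frac{c_\varphi\Lambda_R}{\sqrt{2\pi}}+Ca^{-\alpha/2}.$$
Let $a\to\infty$. □

The same decomposition gives the pointwise limit law.

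**Theorem 5.3.** *Assume* (2.1) *and fix $k\in K_R$. For Lebesgue almost every $x>0$, the estimator* (4.7) *satisfies*
$$\frac{\sqrt n}{\log n}\big(\hat k_n(x)-k(x)\big)\xrightarrow{d}N\big(0,\tfrac14c_\varphi^2\,x|k'(x)|\big).$$

**Proof.** For fixed $x$, we have $N_j(x)=1$ for all but finitely many $j$. The functions $\vartheta_j$ do not depend on $n$, so (5.2) gives $\vartheta_j(x)\to0$ for almost every $x$. Take such an $x$ at which $k$ is differentiable.

Then $|k(xe^z)-k(x)|\le C_x|z|$ for $|z|\le2$, and hence $k^{[J]}(x)-k(x)=O(\tau_J)$. By (5.1), $Q(x)=O_P(1/\sqrt{m'})$. The same is true of the finitely many $S_j(x)$ with $N_j(x)>1$.

Substituting $z=\tau_jz'$ in (5.3) and using dominated convergence gives $V_j(x)\to\|\varphi\|_2^2\,x|k'(x)|$. Therefore $s(x)^2/\varepsilon_n^2\to c_\varphi^2x|k'(x)|/4$. The summands of $M(x)$ are uniformly $o(\varepsilon_n)$, so Lindeberg's theorem applies. □

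**Remark 5.1.** Our bounds on the neglected terms are smaller than $\varepsilon_n$ only by powers of $\log n$. We make no claim about the performance of (4.7) at moderate sample sizes.

## 6. Applications and examples

### 6.1. Power envelopes

**Proposition 6.1.** *If $k_R(x)=c_0x^{-\alpha}$ with $0<\alpha<1$, then*
$$\Lambda_R=\Lambda(k_R)=\frac{4\sqrt{c_0\alpha}}{\alpha(2-\alpha)} .$$

**Proof.** The value of $\Lambda(k_R)$ follows by direct integration. The function $b(x)=(1\wedge x)(x|k_R'(x)|)^{-1/2}$ is increasing, with $b(0+)=0$. For $k\in K_R$, Fubini's theorem therefore gives
$$\int|k'|\,b\,dx\le\int k\,db\le\int k_R\,db=\Lambda(k_R).$$
By the Cauchy–Schwarz inequality, $\Lambda(k)^2\le\Lambda(k_R)\int|k'|\,b\,dx\le\Lambda(k_R)^2$. □

**Example 6.1.** For $k_R(x)=R/(4\sqrt x)$ we get $\Lambda_R=\frac{16}3\sqrt{R/8}$. The minimax risk is asymptotic to
$$\frac43\sqrt{\frac R{\pi^3}}\ \frac{\log n}{\sqrt n}.$$

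### 6.2. The form of the optimal designs

In the design of Section 4, the exponents $s_i$ defined by $\lambda\Delta_i=n^{-s_i}$ are asymptotically uniform on $[0,\frac12]$. This property is necessary.

**Proposition 6.2.** *Assume* (2.1). *If a sequence of deterministic designs and estimators attains the limit in Theorem 2.1, then the empirical distribution of $s_2,\dots,s_n$ converges weakly to the uniform distribution $\upsilon$ on $[0,\frac12]$.*

**Proof.** Let $\nu$ be a vague limit, along a subsequence, of the restrictions of the empirical distributions to $(0,\frac12)$. Take $\beta$ as in Section 3 and $t>0$ with $t^2>\int\beta^2d\nu$. Theorem 3.1 applies to $\beta/t$ along the subsequence, and optimality forces $2\bar\beta\le t$. Hence
$$\Big(\int\beta\,d\upsilon\Big)^2\le\int\beta^2\,d\nu .$$
By monotone convergence this holds for all bounded continuous $\beta\ge0$ on $(0,\frac12)$.

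The choice $\beta=1$ shows that $\nu$ is a probability measure. Now take $\beta=1+\theta f$, with $f$ bounded and continuous, and let $\theta\to0$ from both sides. This gives $\int f\,d\upsilon=\int f\,d\nu$, so $\nu=\upsilon$. □

### 6.3. Equidistant observations

Suppose that all gaps equal $\Delta$, which may depend on $n$. We allow $\Delta=\infty$, meaning independent observations from the stationary law. This covers the three observation schemes of Jongbloed *et al.* (2005).

**Proposition 6.3.** *Under* (2.1),
$$\liminf_{n\to\infty}\ n^{1/3}\inf_{0<\Delta\le\infty}\ \inf_{\hat k_n}\ \sup_{k\in K_R}E_k\|\hat k_n-k\|_\mu>0 .$$

**Proof.** We use the logarithmic scale of Section 3. Choose an interior $k_0$, a point $y_0$, and numbers $r_*>0$ and $0<\eta\le\frac12$, such that $-H_0'\ge2r_*$ on $[y_0-2\eta,y_0+2\eta]$. Perturbations of $H_0$ that are supported in $[y_0-\eta,y_0+\eta]$ and have a small enough derivative stay in $K_R$. They also have slope at most $-r_*$ on the larger interval.

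Let two such functions differ by $f$, and put $\tau=\lambda\Delta$. The Kullback–Leibler divergence between two Poisson processes is at most the $\chi^2$-distance between their intensities. Arguing as for (3.2), the divergence between the two laws of the data is therefore at most
$$C\|f\|_2^2+Cn\,\frac{\|f-f(\cdot+\tau)\|_2^2}{\tau\wedge1}.\tag{6.1}$$
Let $\chi\ge0$ be smooth, non-zero and supported in $[y_0-\eta,y_0+\eta]$, and let $c>0$ be a small constant.

If $\tau\le n^{-1/3}$, take $f=cn^{-1/3}\chi$. Then (6.1) is at most $Cc^2$, and Le Cam's two-point bound gives a risk of order at least $n^{-1/3}$.

If $\tau>n^{-1/3}$, put $N=\lceil(\tau\wedge1)n^{1/3}\rceil$ and $d=(\tau\wedge1)/N$. Then $\frac12n^{-1/3}\le d\le n^{-1/3}$. For $1\le i\le N$ define
$$h_i(y)=cd\,\chi(y)\sin^2(\pi y/d)\,\mathbf 1\{\lfloor y/d\rfloor\equiv i\bmod N\}.$$
When $\tau<1$, the factor multiplying $\chi$ has period $\tau$. Then $h_i-h_i(\cdot+\tau)$ is bounded by $Ccd\tau$ and vanishes outside a set of measure $Cd/\tau$. When $\tau\ge1$, we have $\|h_i\|_2^2\le Cc^2d^3$. In both cases (6.1) is at most $Cc^2$ for $f=h_i$.

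The $h_i$ are non-zero on disjoint sets. Apply Assouad's lemma (Tsybakov 2009, Chapter 2) to the functions $H_0+\sum_i\theta_ih_i$ with $\theta\in\{0,1\}^N$. For small $c$, it bounds the maximal risk below by
$$\frac14\sum_i\int h_i(y)(1\wedge e^y)\,dy,$$
which is at least a positive constant times $d$. □

## 7. Unknown intensity parameter $\lambda$

Both the design and the innovations above depend on $\lambda$. Two observations are enough to remove this dependence. We apply the ratio estimator of Jongbloed *et al.* (2005, Section 8) to a single very short gap.

**Theorem 7.1.** *Assume* (2.1) *and let $0<\lambda_0<\lambda_1<\infty$. The limit in Theorem 2.1 is unchanged if the supremum is also taken over $\lambda\in[\lambda_0,\lambda_1]$, and neither the design nor the estimator may depend on $\lambda$. It is attained by two-stage designs.*

**Proof.** Only the upper bound needs proof. Fix $n$, and take the design of Section 4 with $n-2$ observations. Its times are $T_i/\lambda$, where the $T_i$ do not depend on $\lambda$.

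The estimator (4.7), truncated to $[0,k_R(x)]$, is a function $\Phi$ of the observed vector, and $\Phi$ does not involve $\lambda$. The map $\Phi:\mathbb R^{n-2}\to L^1(\mu)$ is bounded and continuous. This follows by dominated convergence, using $|\tilde g(u)|\le C_n|u|\max_i|W_i|$ and the bound on $G_J$.

Observe $X$ at times $0$ and $d$. Let $\hat\lambda$ be the point of $[\lambda_0,\lambda_1]$ nearest to $-d^{-1}\log(X(d)/X(0))$, with $\hat\lambda=\lambda_0$ if $X(0)=0$. Then observe $\mathbf X=(X(d+T_i/\hat\lambda))_i$ and report $\Phi(\mathbf X)$. Put $\mathbf X'=(X(d+T_i/\lambda))_i$. By stationarity, Theorem 5.1 applies to $\Phi(\mathbf X')$, and the risk of $\Phi(\mathbf X')$ does not depend on $\lambda$.

We claim that $\mathbf X-\mathbf X'\to0$ in probability as $d\downarrow0$, uniformly in $(k,\lambda)$. The laws of $\mathbf X'$ are uniformly tight. The claim therefore allows us to choose $d=d_n$ with $\sup_{k,\lambda}E\|\Phi(\mathbf X)-\Phi(\mathbf X')\|_\mu\le1/n$, which proves the theorem.

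To prove the claim, let $d\downarrow0$ along a sequence and let $(k,\lambda)$ vary with it. The set $K_R$ is compact in $L^1(\mu)$ (Jongbloed *et al.* 2005, Lemma 4.3), so we may assume that $k\to k_*$. By (1.2), $X(0)$ converges in distribution to the stationary law for $k_*$. We use the bounds
$$X(t)\le X(0)+Z(\lambda t),\qquad E(1\wedge Z(t))\le t\int_0^1k(x)\,dx .\tag{7.1}$$
If $k_*=0$, they show that both $\mathbf X$ and $\mathbf X'$ tend to zero in probability.

If $k_*\ne0$, the limit law of $X(0)$ has an infinite Lévy measure and hence no atom at $0$. By (2.6), the innovation $W=X(d)-e^{-\lambda d}X(0)$ satisfies $E(2\wedge(W/d))\le B\lambda d^{1-\alpha}\to0$. Hence $\hat\lambda-\lambda\to0$ in probability. For times $t'\ge t\ge d$ determined by $X(0)$ and $X(d)$,
$$|X(t')-X(t)|\le\lambda(t'-t)X(t)+Z(\lambda t')-Z(\lambda t).$$
The increments of $Z$ after $\lambda d$ are independent of $X(0)$ and $X(d)$. The claim now follows from (7.1). □

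## Appendix

**Proof of Lemma 5.2.** We drop the indices $j$ and $\sigma$. For $x\ge a$ and $|v|\le U$ we have $|\psi(v/x)|\ge\frac34$, so $|Y(x)|\le C/\tau$ by (4.2). Next,
$$\int_a^\infty f(w/x)^2\,\frac{dx}x\le\tau^{-1}\|\varphi\|_2^2\,\mathbf 1_{\{w>a/e\}} .$$
Together with (2.6), this gives the bound for $V$.

The hypothesis of the lemma remains true when $a$ is increased. It therefore suffices to prove the bound for $\vartheta$ with the integral taken over $[a,2a]$, and then to sum over dyadic intervals. Let $x\in[a,2a]$.

By the Lévy–Khinchine formula,
$$E\Big[\frac{e^{iuW}}{\psi(u)}\cdot\frac{e^{-iu'W}}{\psi(-u')}\Big]=\exp\int(e^{iuw}-1)(e^{-iu'w}-1)\,\kappa(dw).$$
Expanding the exponential gives
$$EY(x)^2=\sum_{d\ge1}\frac1{d!}\|D_d^\le(x)\|^2,\qquad D_d^\le(x;w)=\int_{|v|\le U}F(v)\prod_{r=1}^d(e^{ivw_r/x}-1)\,dv,\tag{A.1}$$
where the norm is that of $L^2(\kappa^{\otimes d})$. This is a case of the Fock space variance formula; see Last and Penrose (2011).

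Let $D_d$ be the same integral taken over $\mathbb R$, and let $D_d^>=D_d-D_d^\le$. Then $D_d(x;w)$ is the $d$-fold difference of $z\mapsto f(z/x)$ at $0$, with steps $w_1,\dots,w_d$. In particular, $\|D_1(x)\|^2=V(x)$. Fix an integer $d_0\ge3/\delta$. By (A.1) and the triangle inequality,
$$\vartheta(x)^2\le\sum_{d>d_0}\|D_d^\le(x)\|^2+2\sum_{d=1}^{d_0}\|D_d^>(x)\|^2+2\sum_{d=2}^{d_0}\|D_d(x)\|^2 .\tag{A.2}$$
Put $t(w)=2\wedge(Uw/a)$. By (2.6) and the hypothesis,
$$b:=\int t^2\,d\kappa\le2B\sigma(U/a)^\alpha\le\tau^\delta/2 .$$
By (4.1), also $b\le C\sigma\tau^{-1}a^{-\alpha}$.

*The first sum.* By (4.2), $|D_d^\le|\le C\tau^{-1}\prod_rt(w_r)$. The sum is thus at most
$$C\tau^{-2}b^{d_0+1}\le C\tau^{\delta d_0-3}\sigma a^{-\alpha}\le C\sigma a^{-\alpha}.$$

*The second sum.* For $|v|>U$ we have $|e^{ivw/x}-1|\le(|v|/U)\,t(w)$. By (4.2), $|D_d^>|\le C\tau\prod_rt(w_r)$ for $d\le d_0$. The sum is thus at most $C\tau^2b\le C\sigma a^{-\alpha}$.

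*The third sum.* Fix $w_1,\dots,w_d$, and let $l$ be the number of indices with $w_r\le a\tau$. Write each of the corresponding $l$ differences as the integral of a derivative. This gives
$$D_d(x;w)=\int x^{-l}f^{(l)}(z/x)\,\nu(dz),$$
where $\nu$ is a signed measure on $[0,\infty)$ that does not depend on $x$. Its total variation is at most $2^{d-l}\prod_{w_r\le a\tau}w_r$. By Minkowski's inequality and (4.2),
$$\int_a^{2a}D_d(x;w)^2\,\frac{dx}x\le\frac C\tau\prod_{r=1}^d\Big(1\wedge\frac{w_r}{a\tau}\Big)^2\le\frac C\tau\prod_{r=1}^dt(w_r)^2 .$$
Since $f$ vanishes on $[0,1/e]$, we have $D_d(x;w)=0$ unless some $w_r$ exceeds $a/(ed_0)$. For $2\le d\le d_0$, (2.6) therefore gives
$$\int_a^{2a}\|D_d(x)\|^2\,\frac{dx}x\le\frac C\tau\,\kappa\Big(\frac a{ed_0},\infty\Big)\,b^{d-1}\le C\frac\sigma\tau\,\tau^\delta a^{-\alpha}.$$

Insert the three bounds in (A.2). Since $\sigma\le(\sigma/\tau)\tau^\delta$, the lemma follows. □
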